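\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\hR}{\widehat R}
\newcommand{\hC}{\widehat C}
\newcommand{\hM}{\widehat M}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\tS}{\widetilde\Sigma}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Loading Rates for High-Dimensional Matrix-Variate Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhang, Liu, Guo, Yuen and Welsh (2024) states that principal components recover the loadings of their matrix factor model, RaDFaM, with average squared error of order $1/T+1/p^2$. We give a proof that consists of one variance bound for scalar time averages, Weyl's inequality and the eigenvector equation. It needs no preliminary rate, no estimate of the factors, no eigenvector perturbation theorem and no random matrix bound. The limit distribution of the loadings and the rate for the signal follow from the same decomposition. The original article describes its four latent processes only as uncorrelated. We prove the rate under either of two precise forms of this condition, identify the weakest possible form, and show that zero correlation alone is not enough.
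\end{abstract}

\section{Introduction}

Sequences of large matrices, such as collections of images or country-by-indicator panels, are often summarized by a few row and column loadings. Any inference from such a summary depends on how accurately the loadings are estimated. This paper gives a short derivation of that accuracy for the model of Zhang et al.\ (2024).

\subsection{The Rank-Decomposition-Based Factor Model}

Under RaDFaM one observes $p_1\times p_2$ matrices
\begin{equation}\label{model}
X_t=\underbrace{RZ_tC^\top+RE_t^\top+F_tC^\top}_{\text{signal }S_t}+\,e_t,\qquad t=1,\dots,T.
\end{equation}
The loadings $R\in\mR^{p_1\times k_1}$ and $C\in\mR^{p_2\times k_2}$ are deterministic. The factors $Z_t\in\mR^{k_1\times k_2}$, $E_t\in\mR^{p_2\times k_1}$, $F_t\in\mR^{p_1\times k_2}$ and the noise $e_t$ are latent. Theorem 1 of Zhang et al.\ (2024) asserts that the principal component estimator $\hR$ satisfies
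\[
p_1^{-1}\|\hR-RH_1\|_F^2=O_p(T^{-1}+p_1^{-2})
\]
for an asymptotically orthogonal $H_1$, and likewise for $\hC$.

\subsection{Reduction to Time Averages}

Expanding $\sum_tX_tX_t^\top$ produces sixteen matrices. Two of them form the low-rank part, and the other fourteen have various shapes and sizes. The rate for $\hR$, however, does not involve $p_2$, so no cancellation between columns is needed. We may therefore fix one entry of the second-moment matrix and one column of the data. All fourteen terms then reduce to the same object, the time average of a product of two scalar series. One bound for this average controls the whole remainder, and hence both the eigenvalues and the eigenvectors.

\subsection{Related Work and Organization}

Reading the estimation error off the eigenvector equation is the method of Stock and Watson (2002), Bai and Ng (2002) and Bai (2003). Chen and Fan (2023) and Yu et al.\ (2022) developed the theory for the bilinear model, in which $E_t$ and $F_t$ vanish. The theorems for \eqref{model} are proved in four appendices of the supplement to Zhang et al.\ (2024). We have not had access to that supplement and use nothing from it.

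The closest simplified treatments known to us concern vector factor models. Bai and Ng (2020, 2023) replace sums by matrix norms. Their sharp loading rate (2023, Proposition 2) comes after an eigenvalue limit, a limit for the rotation, a rate for the estimated factors, a comparison of rotations and a further remainder bound. They also assume a spectral norm bound of random matrix type, which is not among the hypotheses for \eqref{model}. Barigozzi (2026) obtains consistency from Weyl's inequality and the Davis--Kahan theorem, and sharpens the rate in a second stage. Of these intermediate steps we keep only the eigenvalue limit.

The tools we use are standard. In particular, splitting a covariance error into a bounded bias and an entrywise small fluctuation is familiar from Doz et al.\ (2011), Fan et al.\ (2013) and Barigozzi (2026). The saving comes from applying this split once, to the undivided remainder, through the reduction to time averages.

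Section 2 defines the estimators and the decomposition. Section 3 states the assumptions and results, and explains a necessary correction to the original hypotheses. Section 4 concludes. Proofs are in the appendices, and Appendix A contains the entire proof of the main theorem.

\section{Estimation from Matrix-Valued Observations}

For a matrix $A$, we write $A_i$ for its $i$th column and $A_{i\cdot}$ for its $i$th row, both as column vectors. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. Limits are taken as $\min(T,p_1,p_2)\to\infty$ with $k_1,k_2$ fixed and known. Constants in $O(\cdot)$ are uniform in the dimensions and in all indices. For $d=1,2$, put $\delta_d=T^{-1/2}+p_d^{-1}$.

\subsection{PCA Estimators for Loadings and Signal}

Let
\[
\hM_1=\frac1{Tp_1p_2}\sum_{t=1}^TX_tX_t^\top,\qquad
\hM_2=\frac1{Tp_1p_2}\sum_{t=1}^TX_t^\top X_t .
\]
The diagonal matrix $\hL_d$ holds the $k_d$ largest eigenvalues of $\hM_d$ in decreasing order. The columns of $p_1^{-1/2}\hR$ and $p_2^{-1/2}\hC$ are corresponding orthonormal eigenvectors. With $P_1=\hR\hR^\top/p_1$, $P_2=\hC\hC^\top/p_2$ and $Q_d=I-P_d$, the signal is estimated by $\widehat S_t=X_t-Q_1X_tQ_2$. These are the sPCA estimators of Zhang et al.\ (2024).

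\subsection{Decomposition of the Second Moment}

Call the four summands in \eqref{model} $X_t^Z,X_t^E,X_t^F,X_t^e$, and set
\[
D^{ab}=\frac1{Tp_2}\sum_{t=1}^TX^a_t(X^b_t)^\top,\qquad
\tS_1=\frac1{Tp_2}\sum_{t=1}^T\bigl(Z_tC^\top CZ_t^\top+E_t^\top E_t\bigr).
\]
Since $D^{ZZ}+D^{EE}=R\tS_1R^\top$, we have
\begin{equation}\label{dec}
\hM_1=p_1^{-1}R\tS_1R^\top+\Delta,\qquad \Delta=p_1^{-1}(\Psi+W),
\end{equation}
where the symmetric matrices $\Psi$ and $W$ are
\[
\Psi=\mE(D^{FF}+D^{ee}),\qquad W=(D^{FF}+D^{ee}-\Psi)+\sum_{a\ne b}D^{ab}.
\]
Define the rotation
\begin{equation}\label{H}
H_1=p_1^{-1}\tS_1R^\top\hR\,\hL_1^{-1}.
\end{equation}
Under the normalization $C^\top C=p_2I$, this is exactly the matrix $H_1$ of Zhang et al.\ (2024).

Transposing \eqref{model} exchanges $(R,E_t,p_1)$ with $(C,F_t,p_2)$ and defines $H_2$. The assumptions below are invariant under this exchange, so statements about $\hC$ need no separate proof.

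\section{Asymptotic Properties}

\subsection{Assumptions}

A \emph{coordinate} of one of the processes $Z,E,F,e$ is the scalar series found at a fixed position of the matrix. We call a family $w_1,\dots,w_n$ \emph{weakly correlated} if $\max_\mu\sum_\nu|\mE w_\mu w_\nu|=O(1)$. For such a family and bounded constants $c_\mu$, expanding the square gives
\begin{equation}\label{avg}
\mE\Bigl(\frac1n\sum_{\mu=1}^n c_\mu w_\mu\Bigr)^2=O(1/n).
\end{equation}
We keep the numbering of Zhang et al.\ (2024). Each of Assumptions 1--5 restates or weakens its original.

\medskip\noindent
\textbf{Assumption 1.} \textit{Mixing: each of the four processes is $\alpha$-mixing, with $\sum_h\alpha(h)^{1-2/\gamma}<\infty$ for some $\gamma>2$.}

\medskip\noindent
\textbf{Assumption 2.} \textit{Factors: the entries of $Z_t$ have bounded fourth moments, and those of $E_t,F_t$ have bounded eighth moments. The matrices
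\[
\frac1T\sum_tZ_tZ_t^\top,\quad \frac1T\sum_tZ_t^\top Z_t,\quad
\frac1{Tp_2}\sum_tE_t^\top E_t,\quad \frac1{Tp_1}\sum_tF_t^\top F_t
\]
converge in probability to fixed positive definite matrices $\Sigma_{Z1},\Sigma_{Z2},\Sigma_E,\Sigma_F$.}

\smallskip
Write $\Sigma_1=\Sigma_{Z1}+\Sigma_E$ and $\Sigma_2=\Sigma_{Z2}+\Sigma_F$, with spectral decompositions $\Sigma_d=\Gamma_d\Lambda_d\Gamma_d^\top$ in decreasing order. The original asks for almost sure convergence and distinct eigenvalues. We need distinctness only in Theorem \ref{normal}.

\medskip\noindent
\textbf{Assumption 3.} \textit{Loadings: the entries of $R$ and $C$ are bounded, $R^\top R/p_1\to I$, and $C^\top C/p_2\to I$.}

\medskip\noindent
\textbf{Assumption 4.} \textit{Correlation within a process: the entries of $e_t$ have bounded eighth moments, and the following families are weakly correlated:}
\begin{itemize}
\item[(a)] \textit{for each of $Z,E,F,e$, all its entries at times $t\le T$;}
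\item[(b)] \textit{for each of $E,F,e$, the centered products $x_ty_t-\mE x_ty_t$, indexed by $t\le T$ and by the pairs $(x,y)$ of its coordinates.}
\end{itemize}
The original has a further condition on lagged products, recalled in \eqref{lag}, which we do not need.

\medskip\noindent
\textbf{Assumption 5.} \textit{Limit laws: for each $i$ and $j$,
\[
T^{-1/2}\sum_tZ_tF_{t,i\cdot}\xrightarrow{d}N(0,V_{1i}),\qquad
T^{-1/2}\sum_tZ_t^\top E_{t,j\cdot}\xrightarrow{d}N(0,V_{2j}).
\]}

Assumptions 1--4 concern one process at a time. Zhang et al.\ (2024, Subsection 2.1) relate the processes by taking them to be uncorrelated. This condition has to be made precise, and we allow two readings.

\medskip\noindent
\textbf{Assumption U.} \textit{Correlation between processes: at least one of the following holds.}
\begin{itemize}
\item[(U1)] \textit{If $x,x'$ are entries of one process and $y,y'$ are entries of another, at any times, then $\mE(xx'yy')=\mE(xx')\,\mE(yy')$.}
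\item[(U2)] \textit{For coordinates $x,y$ of different processes, $\mE x_ty_t=0$, and the mixing coefficients of $(x_t,y_t)$ are bounded by a fixed sequence with $\sum_h\alpha(h)^{1/4}<\infty$.}
\end{itemize}
Pairwise independent processes satisfy (U1). Condition (U2) is zero correlation together with a joint form of Assumption 1 for $\gamma=8/3$. Mixing is used nowhere else. Assumption E of Yu et al.\ (2022) plays the same role in the bilinear model.

\subsection{Convergence Rates and Limit Distributions}

We begin with the main theorem.

\begin{theorem}\label{main}
Under Assumptions 2--4 and U, we have $H_d^\top H_d\xrightarrow{p}I$ for $d=1,2$, and
\[
\frac1{p_1}\|\hR-RH_1\|_F^2=O_p\Bigl(\frac1T+\frac1{p_1^2}\Bigr),\qquad
\frac1{p_2}\|\hC-CH_2\|_F^2=O_p\Bigl(\frac1T+\frac1{p_2^2}\Bigr).
\]
\end{theorem}

There is no restriction on the relative growth of $T,p_1,p_2$, and stationarity is not required. The same decomposition gives the conclusions of Theorems 2 and 3 of Zhang et al.\ (2024). For the limit law, we fix the signs of the columns of $\hR$ and $\hC$ so that each $\Gamma_d^\top H_d$ has a nonnegative diagonal.

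\begin{theorem}\label{normal}
Let Assumptions 2--5 and (U1) hold, and let each $\Sigma_d$ have distinct eigenvalues. Fix $i$. If $T=o(p_1^2)$, then
\[
\sqrt T\,(\hR_{i\cdot}-H_1^\top R_{i\cdot})\xrightarrow{d}
N\bigl(0,\Lambda_1^{-1}\Gamma_1^\top V_{1i}\Gamma_1\Lambda_1^{-1}\bigr).
\]
If $p_1^2=O(T)$, then $\hR_{i\cdot}-H_1^\top R_{i\cdot}=O_p(1/p_1)$. The same holds for $\hC_{j\cdot}-H_2^\top C_{j\cdot}$ with $p_2,\Lambda_2,\Gamma_2,V_{2j}$.
\end{theorem}

\begin{theorem}\label{signal}
Under Assumptions 2--4 and U, for each $t,i,j$,
\[
\widehat S_{t,ij}-S_{t,ij}=O_p\bigl(T^{-1/2}+p_1^{-1/2}+p_2^{-1/2}\bigr).
\]
\end{theorem}

\subsection{Dependence Between the Latent Processes}

The next two results are not used in proving the theorems. They show that Assumption U is not a cost of the shorter argument. Let $\Xi=p_1^{-1}\sum_{a\ne b}D^{ab}$ be the sum of the cross terms in $\hM_1$.

\begin{proposition}\label{iff}
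Under Assumptions 2--4 alone, the assertions of Theorem \ref{main} about $\hR$ and $H_1$ hold if and only if $\|\Xi\|=O_p(\delta_1)$.
\end{proposition}

Sufficiency is the argument of Appendix A. That argument therefore applies under every reading of ``uncorrelated'' for which the theorem, with its rotation \eqref{H}, is true. Under the weakest reading, the theorem is false for every rotation.

\begin{proposition}\label{counter}
There are models satisfying Assumptions 1--4 as printed in Zhang et al.\ (2024), with all latent entries centered and mutually uncorrelated at all lags, for which $\min_Hp_1^{-1}\|\hR-RH\|_F^2$ is not $O_p(T^{-1}+p_1^{-2})$. This remains so if the four processes must be jointly mixing with $\gamma=8$, uniformly in the dimensions.
\end{proposition}

\section{Discussion and Future Work}

The proof of Theorem \ref{main} uses Assumption 4(b) for only one pair of coordinates at a time. This matters for the rank decomposition that motivates RaDFaM, in which
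\[
Z_t=A_t^\top B_t,\qquad E_t=\eta_tA_t,\qquad F_t=\xi_tB_t,\qquad e_t=\xi_t\eta_t^\top .
\]
Suppose that the inner dimension $l$ is fixed and that all entries of $A_t,B_t,\xi_t,\eta_t$, over all $t$, are independent standard normal variables. Assumption 4(b) fails, because $\cov(F_{t,11}^2,F_{t,i1}^2)=2l$ for every $i\ne1$. It does hold for each fixed pair, by independence over time. Assumptions 2, 4(a) and (U2) hold as well, so for loadings satisfying Assumption 3 our proof covers this model too.

We have taken $k_1$ and $k_2$ as known, and have not treated the eigenvalue-ratio estimator in Theorem 4 of Zhang et al.\ (2024). It involves lower bounds on the non-leading eigenvalues, which an upper bound on $\|\Delta\|$ does not supply.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\noindent\textbf{Overview:} Appendices A--C prove Theorems 1--3 in turn. Appendix D proves the two propositions.

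\section{Proof of Theorem \ref{main}}

We quote two textbook inequalities. Weyl's inequality states that $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$ for the ordered eigenvalues of symmetric matrices. Davydov's inequality, needed only under (U2), states that $|\cov(U,V)|\le8\alpha^{1-2/r}\|U\|_{L^r}\|V\|_{L^r}$ for $r>2$, where $\alpha$ is the mixing coefficient between $\sigma(U)$ and $\sigma(V)$ (Hall and Heyde, 1980, Corollary A.2).

\begin{lemma}\label{lem}
Under Assumptions 2--4 and U, $\sum_{i'}|\Psi_{ii'}|=O(1)$ and $\mE W_{ii'}^2=O(1/T)$.
\end{lemma}

\begin{proof}
The entry $\Psi_{ii'}$ is the average over $(t,j)$ of $C_{j\cdot}^\top\mE(F_{t,i\cdot}F_{t,i'\cdot}^\top)C_{j\cdot}+\mE(e_{t,ij}e_{t,i'j})$. Assumptions 3 and 4(a) thus give the first bound.

Each series $X^a_{t,ij}$ is a linear combination of at most $k_1k_2$ coordinates of process $a$, with bounded coefficients that do not depend on $t$. Hence $W_{ii'}$ is an average over $j$ of sums of $O(1)$ bounded multiples of time averages $T^{-1}\sum_tw_t$. By \eqref{avg} and the triangle inequality in $L^2$, it suffices that each $(w_t)$ be weakly correlated.

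If $w_t$ is a centered product within $F$ or within $e$, this is Assumption 4(b). Otherwise $w_t=x_ty_t$ for coordinates of different processes. Under (U1), Assumption 4(a) gives
\[
\sum_s|\mE w_sw_t|=\sum_s|\mE x_sx_t|\,|\mE y_sy_t|=O(1).
\]
Under (U2), $w_t$ has mean zero and is bounded in $L^{8/3}$ by H\"older's inequality, since $\frac14+\frac18=\frac38$. Davydov's inequality then gives $\sum_s|\mE w_sw_t|=O\bigl(1+\sum_h\alpha(h)^{1/4}\bigr)=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The norm of a symmetric matrix is at most its largest absolute row sum, so Lemma \ref{lem} gives $\|\Psi\|=O(1)$ and $\mE\|W\|_F^2=O(p_1^2/T)$. Therefore
\begin{equation}\label{Delta}
\|\Delta\|\le p_1^{-1}(\|\Psi\|+\|W\|_F)=O_p(\delta_1).
\end{equation}
The $k_1$ leading eigenvalues of $p_1^{-1}R\tS_1R^\top$ are those of $\tS_1R^\top R/p_1$, which tends in probability to $\Sigma_1$ by Assumptions 2 and 3. By \eqref{dec} and Weyl's inequality, $\hL_1\xrightarrow{p}\Lambda_1$. Thus $\hL_1$ is invertible with probability tending to one, and $\hL_1^{-1}=O_p(1)$. Substituting \eqref{dec} into $\hR=\hM_1\hR\hL_1^{-1}$ yields
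\begin{equation}\label{id}
\hR-RH_1=\Delta\hR\,\hL_1^{-1}.
\end{equation}
Since $\|\hR\|_F^2=k_1p_1$, we conclude that
\[
p_1^{-1}\|\hR-RH_1\|_F^2\le k_1\|\Delta\|^2\|\hL_1^{-1}\|^2=O_p(T^{-1}+p_1^{-2}).
\]
This bound and $\hR^\top\hR=p_1I$ give $H_1^\top(R^\top R/p_1)H_1\xrightarrow{p}I$. As $R^\top R/p_1\to I$, it follows that $H_1^\top H_1\xrightarrow{p}I$.
\end{proof}

\section{Proof of Theorem \ref{normal}}

Row $i$ of \eqref{id} is $\hL_1^{-1}\hR^\top\Delta_i$. Lemma \ref{lem} gives
\[
\|\Delta_i\|=O_p\{p_1^{-1}+(Tp_1)^{-1/2}\}=o_p(p_1^{-1/2}).
\]
By Theorem \ref{main}, replacing $\hR$ by $RH_1$ in this row costs $o_p(\delta_1)$. Since $R^\top\Psi_i=O(1)$,
\begin{equation}\label{row}
\hR_{i\cdot}-H_1^\top R_{i\cdot}=\hL_1^{-1}H_1^\top\,p_1^{-1}R^\top W_i+O_p(p_1^{-1})+o_p(T^{-1/2}).
\end{equation}

The vector $p_1^{-1}R^\top W_i$ is the sum, over $(a,b)\ne(Z,Z),(E,E)$, of
\[
\frac1{Tp_1p_2}\sum_{t,i',j}R_{i'\cdot}\,X^a_{t,i'j}X^b_{t,ij},
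\]
centered when $a=b$. Expand each product into coordinates as in Lemma \ref{lem}. By (U1) and Assumption 4(a), distinct entries of one process remain weakly correlated when each is multiplied by an arbitrary entry of a second process. Assumption 4(b) covers $a=b$. We can thus apply \eqref{avg} over time and one further index.
\begin{itemize}
\item If $a$ or $b$ is $E$ or $e$, average over $(t,j)$ with $i'$ fixed. The term is $O\{(Tp_2)^{-1/2}\}$ in $L^2$.
\item If $a=F$, average over $(t,i')$ with $j$ fixed. The term is $O\{(Tp_1)^{-1/2}\}$ in $L^2$.
\end{itemize}
Only $(a,b)=(Z,F)$ remains, and it equals $(R^\top R/p_1)\,T^{-1}\sum_tZ_t(C^\top C/p_2)F_{t,i\cdot}$. Every scalar time average in it is $O_p(T^{-1/2})$, so Assumption 3 gives
\begin{equation}\label{lead}
p_1^{-1}R^\top W_i=\frac1T\sum_tZ_tF_{t,i\cdot}+o_p(T^{-1/2}).
\end{equation}

By \eqref{H} and Theorem \ref{main}, $H_1\Lambda_1=\Sigma_1H_1+o_p(1)$. Hence $\Gamma_1^\top H_1$ commutes with $\Lambda_1$ up to $o_p(1)$. Its off-diagonal entries tend to zero because the eigenvalues are distinct. Asymptotic orthogonality and the sign convention then give $H_1\xrightarrow{p}\Gamma_1$. Both assertions now follow from \eqref{row}, \eqref{lead}, Assumption 5 and Slutsky's theorem. \qed

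\section{Proof of Theorem \ref{signal}}

The derivation of \eqref{row} used only the hypotheses of Theorem \ref{main}. Together with Lemma \ref{lem}, it gives $\hR_{i\cdot}-H_1^\top R_{i\cdot}=O_p(\delta_1)$, and in particular $\hR_{i\cdot}=O_p(1)$. For any matrix $A$ with $p_1$ rows,
\begin{equation}\label{Q}
\|(Q_1A)_{i\cdot}\|\le\|A_{i\cdot}\|+\|\hR_{i\cdot}\|\,p_1^{-1/2}\|A\|_F,
\end{equation}
and similarly for $Q_2$. With $G_t=CZ_t^\top+E_t$, we have
\[
\widehat S_t-S_t=e_tP_2+P_1e_tQ_2-(Q_1R)(Q_2G_t)^\top-(Q_1F_t)(Q_2C)^\top .
\]
Since $Q_1R=Q_1(RH_1-\hR)H_1^{-1}$, inequality \eqref{Q} shows that row $i$ of $Q_1R$ is $O_p(\delta_1)$. It also shows that row $i$ of $Q_1F_t$ is $O_p(1)$. Likewise, row $j$ of $Q_2C$ is $O_p(\delta_2)$ and row $j$ of $Q_2G_t$ is $O_p(1)$. The last two terms therefore contribute $O_p(\delta_1+\delta_2)$ to entry $(i,j)$.

Writing $\hR=RH_1+(\hR-RH_1)$ gives $|(P_1e_t)_{ij'}|\le\rho\,\zeta_{j'}$ for all $j'$, where
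\[
\rho=\frac{\|\hR_{i\cdot}\|\,(\|H_1\|+\|\hR-RH_1\|_F)}{\sqrt{p_1}},\qquad
\zeta_{j'}=\frac{\|R^\top(e_t)_{j'}\|+\|(e_t)_{j'}\|}{\sqrt{p_1}} .
\]
Here $\rho=O_p(p_1^{-1/2}+T^{-1/2})$, and $\mE\zeta_{j'}^2=O(1)$ by Assumption 4(a) and \eqref{avg}. Applying the $Q_2$ version of \eqref{Q} to the vector $(P_1e_t)_{i\cdot}$ yields $(P_1e_tQ_2)_{ij}=O_p(p_1^{-1/2}+T^{-1/2})$. The transposed form of the bound on $P_1e_t$ gives $(e_tP_2)_{ij}=O_p(p_2^{-1/2}+T^{-1/2})$. \qed

\section{Proofs of Propositions \ref{iff} and \ref{counter}}

\begin{proof}[Proof of Proposition \ref{iff}]
Assumption U enters Lemma \ref{lem} only through the terms with $a\ne b$. Without it we still have
\begin{equation}\label{diag}
\|\Delta-\Xi\|=p_1^{-1}\|D^{FF}+D^{ee}\|=O_p(\delta_1).
\end{equation}
The stated condition is thus equivalent to \eqref{Delta}, from which Appendix A derives the theorem.

Conversely, suppose that the assertions about $\hR$ and $H_1$ hold. By \eqref{dec} and the symmetry of $\Delta$,
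\[
\|\Delta\|\le2\|\Delta P_1\|+p_1^{-1}\|Q_1R\|^2\|\tS_1\|+\|Q_1\hM_1Q_1\|.
\]
The first term is $O_p(\delta_1)$, because $\Delta\hR=(\hR-RH_1)\hL_1$ and $\mE\|\hL_1\|\le\mE\tr\hM_1=O(1)$. The second is $O_p(\delta_1^2)$, because $Q_1R=Q_1(RH_1-\hR)H_1^{-1}$. The third equals $\lambda_{k_1+1}(\hM_1)$. By the min--max principle, it is at most the maximum of $u^\top\hM_1u$ over unit vectors with $R^\top u=0$. For these vectors $u^\top X_t=u^\top(X_t^F+X_t^e)$, so the maximum is at most $2p_1^{-1}\|D^{FF}+D^{ee}\|$. Now \eqref{diag} gives \eqref{Delta}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
The clause of the original Assumption 4 omitted above requires, for each of $E,F,e$, that
\begin{equation}\label{lag}
\sum_{t'\le T}\sum_{x',y'}|\cov(x_sy_t,\,x'_sy'_{t'})|=O(1),
\end{equation}
where $x,y,x',y'$ are coordinates of that process.

Take $k_1=k_2=1$, $p_1=p_2=p$ and $R=C=(1,\dots,1)^\top$, and put $r=R/\sqrt p$. A \emph{sign} is a uniform variable on $\{-1,1\}$. An array of independent signs meets all the original conditions on a single process. Let $E$ and $e$ be such arrays, independent of each other and of $(Z,F)$. In both examples below, the proof of Lemma \ref{lem} applies to every term except $D^{ZF}$ and $D^{FZ}$. Hence, in spectral norm,
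\[
\Delta=r\kappa^\top+\kappa r^\top+O_p(\delta_1),\qquad \kappa=\frac1{T\sqrt p}\sum_tZ_tF_t .
\]
Suppose that
\begin{equation}\label{kappa}
\|\kappa-\theta u\|=O_p(T^{-1/2}),\quad \|u\|=1,\quad r^\top u=o_p(1),\quad \theta\to0,\quad \theta/\delta_1\to\infty .
\end{equation}
Then $\|\Delta\|=o_p(1)$, so the argument of Appendix A gives $\hL_1\xrightarrow{p}\Sigma_1=2$ and $\hR/\sqrt p=\pm r+o_p(1)$. Projecting \eqref{id} onto the orthogonal complement of $r$ gives
\[
\min_Hp^{-1}\|\hR-RH\|_F^2=\{\tfrac14+o_p(1)\}\,\theta^2,
\]
which is not $O_p(\delta_1^2)$. It remains to construct $(Z,F)$.

\medskip\noindent\emph{First example.}
Let $\epsilon$, the $Z_t$ and the $F_{t,i}$ with $i\ge2$ be independent signs, and set $F_{t,1}=\epsilon Z_t$. Each process is an array of independent signs, and all entries are uncorrelated. With $T=p^2$, condition \eqref{kappa} holds for $\theta=p^{-1/2}$ and $u=(\epsilon,0,\dots,0)^\top$.

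\medskip\noindent\emph{Jointly mixing example.}
Let $p=n^3$ and $T=n^5$. Divide time into blocks of length $n^2$, so that the sample has $p$ blocks. Declare each block active with probability $1/p$, independently. Let $z_t$ be independent signs and set $F_t=z_tv_t$, where $v_t$ is a vector of $p$ further independent signs. In an inactive block, $v_t$ is drawn afresh at each time and $Z_t=z_t$. In an active block, a single vector $v_t=v$ is used throughout and $Z_t=p^{1/4}z_t$.

All entries are centered and uncorrelated, and $\mE Z_t^4\le2$. The number $N$ of active blocks in the sample has $\mE N^2\le2$, so $\sum_n\mE N^2/p<\infty$. Hence $T^{-1}\sum_tZ_t^2=1+(\sqrt p-1)N/p\to1$ almost surely.

A past and a future at distance $h$ share at most one block, and none if $h\ge n^2$. They are independent given that the shared block is inactive, and this conditioning changes any probability by at most $1/p$. Thus the joint mixing coefficient satisfies $\alpha(h)\le3p^{-1}1\{h<n^2\}\le3h^{-3/2}$, and $\sum_h\alpha(h)^{3/4}=O(1)$.

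We next check Assumption 4(b) for $F$. The product $F_{t,i}F_{t,i'}$ is constant if $i=i'$. Otherwise it is correlated only with products having the same unordered pair of indices in the same block. The covariance is $1$ at the same time and $1/p$ at other times, so the sum is at most $2(1+n^2/p)\le4$.

In \eqref{lag}, the signs $z_t$ eliminate all terms with $t'\ne t$, and the case $t'=t=s$ has just been covered. If $t'=t\ne s$, condition on which blocks are active. When $v_s$ and $v_t$ are separate draws, one pair $(x',y')$ contributes. When they are the same draw, which has probability at most $1/p$, at most $p$ pairs contribute. The sum is therefore at most $2$.

Finally, the inactive times contribute to $\kappa$ a vector of mean squared norm at most $1/T$. The event $N=1$ has probability $(1-1/p)^{p-1}>1/3$, so conditioning on it preserves all $O_p$ and $o_p$ statements. On this event, \eqref{kappa} holds with $u=v/\sqrt p$ and $\theta=p^{1/4}n^2/T=p^{-3/4}$, since $\delta_1\le2p^{-5/6}$.
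\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.

Bai, J. and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916. arXiv:2109.03773.

Barigozzi, M. (2026). Principal component analysis for high-dimensional approximate factor models in time series: assumptions, asymptotic theory, and identification. arXiv:2211.01921, version of October 2026.

Chen, E. Y. and J. Fan (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{Journal of the American Statistical Association} 118, 1038--1055.

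Doz, C., D. Giannone, and L. Reichlin (2011). A two-step estimator for large approximate dynamic factor models based on Kalman filtering. \emph{Journal of Econometrics} 164, 188--205.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society, Series B} 75, 603--680.

Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97, 1167--1179.

Yu, L., Y. He, X. Kong, and X. Zhang (2022). Projected estimation for large-dimensional matrix factor models. \emph{Journal of Econometrics} 229, 201--217. arXiv:2003.10285.

Zhang, X., C. C. Liu, J. Guo, K. C. Yuen, and A. H. Welsh (2024). Modeling and learning on high-dimensional matrix-variate sequences. \emph{Journal of the American Statistical Association}, doi:10.1080/01621459.2024.2344687. arXiv:2209.14846.

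\endgroup
\end{document}
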